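# Competition between Chaotic Agents: When Can One Logistic Map Model Another?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hübler and Pines observed that when two agents compete to control a logistic environment, the agent whose goal dynamics has the larger parameter usually wins. We ask when such a victory can be exact, in the sense that a continuous model held by a challenger accounts for the whole driving force of a chaotic leader. This happens precisely when the leader's logistic map is a topological factor of the challenger's. For mixing goals we find that (i) the equation for the model can be solved to arbitrary accuracy if and only if the challenger's parameter is at least as large as the leader's, (ii) every larger parameter gives an exact solution if the critical orbit of the leader is finite, and (iii) if that orbit is infinite, even the fully chaotic challenger fails. In particular, we determine all logistic maps which are continuous factors of $4x(1-x)$. The winning model is Hölder continuous and nowhere monotone. For the fully chaotic challenger we obtain the exact power law relating its complexity to its accuracy.

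## 1. Introduction

In the model of Hübler and Pines [1], an agent improves its predictions by driving a chaotic environment toward a goal dynamics, which is itself a logistic map. When two agents do this at once, the more complicated goal generally prevails. For periodic goals there is a simple reason for this "competition principle": a force of period four is a function of the state of a cycle of period eight, so the agent with the longer cycle can build that force into its model. For chaotic goals the principle is a numerical observation. We ask whether the same mechanism can operate there.

The question leads to the equation $h\circ f=g\circ h$, where $f$ and $g$ are the two goal maps and $h$ is continuous and onto. The closest earlier results are these:

- Parry [2] and Milnor and Thurston [3] construct a monotone $h$ from a piecewise monotone map to a map of constant slope. The two maps have equal entropy.
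- Block, Keesling and Ledis [4] construct $h$ when $f$ has a horseshoe and $g$ is a tent map all of whose branches are onto. Among mixing logistic goals, such a $g$ corresponds only to the parameter $4$.
- Boyle [5] shows that a mixing subshift of finite type factors onto any other of lower entropy, subject to a condition on periods. These codes act on Cantor sets, and need not descend to continuous functions on an interval.

To our knowledge it has not been decided whether one mixing logistic map can be a continuous factor of a different one. We show that it can, and we identify the leaders against which every larger parameter succeeds.

Sec. 2 specifies the model and states the result. We construct the winning model in Sec. 3 and find the obstruction to it in Sec. 4. Accuracy and complexity are treated in Sec. 5, and remaining questions in Sec. 6.

## 2. Systems with Two Chaotic Agents

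### 2.1 The Dynamics of the Environment and the Agents

Write $L_q(x)=qx(1-x)$. Without noise, the system of [1] is

$$
y_{n+1}=L_p(y_n)+F_n^1+F_n^2,\qquad F_n^a=x_{n+1}^a-m^a(x_n^a),\qquad x_{n+1}^a=L_{q_a}(x_n^a), \tag{1}
$$

where $x_n^a$ is the goal and $m^a$ the model of agent $a$. Agent 1, the **leader**, holds the correct model $m^1=L_p$ of the undriven environment. Its force is therefore $F_n^1=(1-p/q_1)\,x_{n+1}^1$. We assume $p\neq q_1$, so that there is a force to overcome. Agent 2 is the **challenger**.

The **core** of $L_q$ is the interval $[L_q^2(\tfrac12),L_q(\tfrac12)]$. We call $q$ **mixing** if $L_q$ is topologically mixing on its core, and we take both goals to be of this kind. A map or parameter is **critically finite** if the orbit of the turning point is finite. There are countably many mixing parameters with this property. Examples are $q=4$ and $q=3.9277\ldots$, at which the fourth iterate of $\tfrac12$ is the nonzero fixed point.

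We say that the challenger **absorbs** the leader if $y_n=x_n^2$ solves Eq. (1) for some continuous model $m^2$ and some pair of goal orbits, each dense in its core. The total force is then the one the challenger would apply if it were alone. Put

$$
m^2=L_p+(1-p/q_1)\,h .
$$

The condition becomes $x^1_{n+1}=h(x^2_n)$. By density and continuity, $h$ maps the challenger's core onto the leader's, and

$$
h\circ L_{q_2}=L_{q_1}\circ h. \tag{2}
$$

Conversely, a continuous onto solution of Eq. (2) carries dense orbits to dense orbits and so gives absorption. From now on a **solution** is always continuous and onto.

### 2.2 The Competition Principle

A mixing $L_q$ is conjugate on its core to the tent map

$$
T_t(x)=1-t|x-c|,\qquad c=1-1/t,\qquad x\in I=[0,1],
$$

where $\sqrt2<t\le2$ and $\ln t$ is the topological entropy [2, 7]. We call $t$ the **slope** of $q$. It is strictly increasing on the mixing parameters, by monotonicity of the kneading sequence [3] and density of hyperbolic parameters [6].

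**Theorem.** *Let $q_1$ and $q_2$ be mixing.*

*(i) The infimum of $\|h\circ L_{q_2}-L_{q_1}\circ h\|_\infty$ over continuous onto maps between the cores is zero if and only if $q_2\ge q_1$.*

*(ii) If $q_1$ is critically finite and $q_2>q_1$, the challenger absorbs the leader.*

*(iii) If $q_1$ is not critically finite, no critically finite challenger absorbs the leader. Moreover, the slopes of the challengers which do absorb it form a meager subset of $(\sqrt2,2]$.*

For a mixing leader with $q_1<4$, three statements are therefore equivalent:

- every larger mixing parameter absorbs it;
- the parameter $4$ absorbs it;
- its critical orbit is finite.

A continuous factor of a mixing map is mixing. Hence the equation

$$
h\big(4x(1-x)\big)=q\,h(x)\big(1-h(x)\big)
$$

is satisfied by a nonconstant continuous $h:[0,1]\to[0,1]$ exactly when $q$ is mixing and critically finite.

The theorem is unaffected by conjugacy. In its proof the challenger is $f=T_s$, the leader is $g=T_t$, and Eq. (2) reads $hf=gh$.

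### 2.3 The Laps of a Goal Dynamics

Let $T=T_t$ and $c_k=T^k(c)$, so that $c_1=1$ and $c_2=0$. We use two standard facts [7]. First, every nondegenerate interval is mapped onto $I$ by some iterate of $T$. Second, critically finite slopes are dense. (Two slopes have different kneading sequences, so between them some $c_k$ passes through $c$.)

The right branch of $T$ is onto. Its inverse $R(y)=1-y/t$ contracts $I$ toward the interior fixed point $\alpha=t/(t+1)$.

A **lap** of $T^n$ is a maximal closed interval on which $T^n$ is monotone. Laps are separated by the turning points, which are the interior points that reach $c$ in fewer than $n$ steps. The values of $T^n$ at the ends of a lap lie on the critical orbit. A lap is **full** if its image is $I$. For example, $R^n(I)$ is a full lap containing $\alpha$. Each full lap of $T^n$ contains a full lap of $T^{n+1}$.

**Lemma 1.** *(a) For each $\delta>0$ there is $j$ such that every interval of length at least $\delta$ contains a full lap of $T^n$ for all $n\ge j$.*

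*(b) The number $N_n$ of full laps of $T^n$ satisfies $\limsup N_n^{1/n}=t$.*

*(c) If $T$ is critically finite, $T^n$ has $O(t^n)$ laps. There is then a $j$, independent of $n$, such that every lap of $T^n$ contains a full lap of $T^{n+j}$.*

*Proof.* (a) Let $J$ be open, and choose $i$ with $T^i(J)=I$. At some point of $J$ the map $T^i$ passes monotonically through $\alpha$. For large $k$, a small interval about this point is mapped monotonically onto $R^k(I)$, and is thus a full lap of $T^{i+k}$. For given $\delta$, finitely many $J$ suffice.

(b) We use the lap counting of [8]. The number $\nu_n$ of all laps satisfies $N_n\le t^n\le\nu_n$. Let $\delta$ be the length of the shortest lap of $T^2$, and take $j$ from (a). A lap of $T^n$ whose image is shorter than $\delta$ splits into at most two laps of $T^{n+2}$. Any other splits into at most four, and contains a full lap of $T^{n+j}$. Hence

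$$
\nu_{n+2}\le2\nu_n+4N_{n+j}.
$$

A bound $N_n=O(\rho^n)$ with $\sqrt2<\rho<t$ would give $\nu_n=O(\rho^n)$, which is false.

(c) The image of a lap is at least as long as the least distance between distinct points of the critical orbit. The first assertion follows at once, and the second follows from (a). ∎

## 3. Leaders with a Finite Critical Orbit

In this section $g$ is critically finite and $s>t$. To solve $hf=gh$ we must lift a path through an iterate of $g$. Inside a full lap any path can be lifted, but to move from one full lap to the next the path has to make a prescribed sequence of turns. We shall see that only finitely many sequences occur, and that the challenger's surplus of entropy supplies enough copies of them.

### 3.1 The Returns of the Challenger

An open interval $H=(u,v)$ is **nice** [9] if the orbits of $u$ and $v$ never enter it. A **return of time $\tau$** is a closed subinterval of $H$ which $f^\tau$ maps affinely onto $\overline H$, and whose images under $f,\ldots,f^{\tau-1}$ miss $H$.

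**Lemma 2.** *There is a nice interval $H$ such that, for every $C$, there are arbitrarily large $\tau$ with more than $Ct^\tau$ disjoint returns of time $\tau$.*

*Proof.* In this proof $R$ and $\alpha$ belong to $f$. By Lemma 1(b), some $f^k$ has $N+1$ full laps with $N>t^k$. Keep $N$ of them, including $R^k(I)$, and let $\chi_1,\ldots,\chi_N$ be the inverse branches. The points whose $f^k$-orbits stay in these laps form a closed set $\Lambda_0$. It has measure zero, since the laps have total length less than one. The set $\Lambda=\bigcup_{i<k}f^i(\Lambda_0)$ is closed, null and forward invariant, and contains $\alpha$.

Choose a full lap of some $f^j$ disjoint from $\Lambda$. Let $\chi$ be its inverse branch and put $z=\chi(\alpha)$. The point $z$ is not periodic, so it has positive distance $d$ from the closed set

$$
S=\Lambda\cup\{f^i(z),\,R^i(z):i\ge1\}.
$$

Periodic points are dense, since every full lap contains one. Remove from $I$ two periodic orbits which pass close to $z$ on either side, and let $H$ be the remaining component containing $z$. Then $H$ is nice, and we may assume $|H|<d/2$ and $\overline H\subset(0,1)$.

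Fix a multiple $a$ of $k$ with $s^{-a}<\operatorname{dist}(z,\partial H)$. Each of the $N^r$ maps

$$
\phi=\chi\,R^a\,\chi_{i_1}\cdots\chi_{i_r}\,R^a
$$

inverts a different full lap of $f^\tau$, where $\tau=j+2a+kr$. The intervals $\phi(\overline H)$ are therefore disjoint. For $x\in\overline H$, the point $f^i\phi(x)$ lies

- within $s^{-a}$ of $f^i(z)$, if $0\le i\le j$;
- within $s^{-a}$ of $f^i\phi(\alpha)\in\Lambda$, if $j\le i\le\tau-a$;
- within $|H|$ of $R^{\tau-i}(z)$, if $\tau-a\le i<\tau$.

Thus $\phi(x)\in H$. For $0<i<\tau$ the point $f^i\phi(x)$ is within $d/2$ of $S$, and hence outside $H$. So each $\phi(\overline H)$ is a return. Finally, $N^r/t^\tau\to\infty$ as $r\to\infty$. ∎

### 3.2 The Turns of the Leader

A **bridge** of $g^n$ is the closed interval, possibly a point, between two successive full laps. Its **shape** is the list of values of $g^n$ at the turning points in it, read in either direction.

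**Lemma 3.** *There is $m$ such that every shape of every iterate of $g$ is a shape of $g^m$.*

*Proof.* Take $j$ from Lemma 1(c). A bridge of $g^{n+j}$ contains no lap of $g^n$. It therefore lies in at most two such laps, and contains at most $2^{j+1}$ laps of $g^{n+j}$. Shapes thus have bounded length, and their entries lie in a finite set. Since $g^{n+1}R=g^n$, every shape of $g^n$ is a shape of $g^{n+1}$. The set of shapes of $g^n$ therefore increases with $n$ and is eventually constant. ∎

### 3.3 Construction of the Model

Let $n=m+\tau$, with $\tau$ large. We make a **tour** of the laps of $g^n$, moving at each step to an adjacent lap. Starting from $R^n(I)$, we go to the leftmost full lap, sweep to the rightmost full lap, sweep back to the leftmost, and return to $R^n(I)$.

Call the successive laps $Z_1,\ldots,Z_\ell$. Let $w_i$ be the common end of $Z_i$ and $Z_{i+1}$, and put $w_0=w_\ell=\alpha$. The indices $1,\ldots,\ell-1$ fall into consecutive **groups**, one for each crossing of a bridge. By Lemma 1(c) there are $O(t^{m+\tau})$ groups.

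By Lemma 2 we can choose $\tau$ so that the groups are assigned, in order, to disjoint returns $H_1<H_2<\cdots$ of time $\tau$. Let $\phi_b:\overline H\to H_b$ be the inverse branches. We also take $\tau$ so large that every lap of $g^m$ contains a full lap of $g^n$.

**The marked points.** Consider group $b$. By Lemma 3 there is a bridge of $g^m$ whose successive turning points $w_i'$, indexed by the group, satisfy

$$
g^m(w_i')=g^n(w_i).
$$

These are also turning points of $g^n$, and they lie between two full laps of $g^n$. The two complete sweeps of the tour visit them in opposite orders. Choosing one sweep gives indices $i^*$ with $w_{i^*}=w'_i$. We choose it so that $i\mapsto i^*$ increases on the group if $\phi_b$ increases, and decreases otherwise.

Now impose the equations

$$
z_i=\phi_b(z_{i^*})\qquad(i\text{ in group }b). \tag{3}
$$

Their right sides define a contraction of the set $u\le z_1\le\cdots\le z_{\ell-1}\le v$ into itself, so they have a solution in that set. Put $z_0=u$ and $z_\ell=v$.

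All the $z_i$ are distinct. Those of different groups lie in disjoint subintervals of $H$. If $i-1$ and $i$ are in one group, then $w'_{i-1}$ and $w'_i$ bound a lap of $g^m$, which contains a full lap of $g^n$. Hence $(i-1)^*$ and $i^*$ are in different groups, and Eq. (3) gives $z_{i-1}\ne z_i$.

Let $\mathcal C$ be the set of continuous $\psi:\overline H\to I$ with

$$
\psi(z_i)=w_i,\qquad \psi([z_{i-1},z_i])\subset Z_i .
$$

It is complete in the uniform metric, and it contains the piecewise linear interpolant.

**Extension to the whole interval.** Let $e(x)$ be the least $k\ge1$ with $f^k(x)\in H$. Put $G_k=g^{n-k}$ for $0\le k\le n$ and $G_k=R^{k-n}$ for $k>n$. Then $gG_k=G_{k-1}$, $G_k(\alpha)=\alpha$, and $G_k$ has Lipschitz constant $t^{n-k}$. For $\psi\in\mathcal C$ define

$$
h_\psi(x)=\begin{cases}G_k\,\psi\,f^k(x)&\text{if } e(x)=k,\\ \alpha&\text{if } e(x)=\infty.\end{cases} \tag{4}
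$$

This function is continuous. Indeed, since $H$ is nice, the set $\{e=k\}$ is open and $f^k$ maps its boundary into $\{u,v\}$, where $\psi=\alpha$. So $h_\psi-\alpha$ is a sum over $k$ of continuous functions, the $k$th of which is bounded by $t^{n-k}$.

We claim that

$$
h_\psi(z_i)=g^n(w_i),\qquad h_\psi([z_{i-1},z_i])\subset g^n(Z_i). \tag{5}
$$

At $z_0$ and $z_\ell$ both sides of the first relation equal $\alpha$. On each $H_b$ we have $h_\psi=g^m\psi f^\tau$, so Eq. (3) gives $h_\psi(z_i)=g^m(w_i')=g^n(w_i)$.

The second relation is trivial if $Z_i$ is full. Otherwise $i-1$ and $i$ are in one group, and $f^\tau$ maps $[z_{i-1},z_i]$ onto the interval between $z_{(i-1)^*}$ and $z_{i^*}$. The function $\psi$ sends that interval into the lap of $g^m$ bounded by $w'_{i-1}$ and $w'_i$. The image of this lap under $g^m$ is $g^n(Z_i)$, which proves Eq. (5).

**The fixed point.** By Eq. (5), the formula

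$$
\widetilde\psi=(g^n|_{Z_i})^{-1}\circ h_\psi\qquad\text{on }[z_{i-1},z_i]
$$

defines an element of $\mathcal C$. The map $\psi\mapsto\widetilde\psi$ has Lipschitz constant at most $t^{-n}t^{n-1}=1/t$. Let $\psi$ be its fixed point and put $h=h_\psi$. Then $h=g^n\psi$ on $H$.

If $e(x)\ge2$, including $e(x)=\infty$, Eq. (4) gives $gh(x)=hf(x)$. If $e(x)=1$, then $f(x)\in H$ and $gh(x)=g^n\psi f(x)=hf(x)$.

Finally, $h(u)=\alpha$ and $h(z_1)\in\{0,1\}$. So $h(I)$ is a nondegenerate interval invariant under $g$, and must equal $I$. This proves part (ii). ∎

## 4. Leaders with an Infinite Critical Orbit

### 4.1 Zigzags

Let $J$ be a nondegenerate closed interval. A **zigzag of length $M$ over $J$** consists of an iterate $g^n$ and points $x_0,\ldots,x_M$, in increasing or decreasing order, with two properties:

- $g^n$ maps the interval spanned by the points onto $J$;
- the values $g^n(x_i)$ are alternately the two ends of $J$.

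The zigzag **begins** at $g^n(x_0)$. Let $M(J)$ be the supremum of the lengths of zigzags over $J$.

**Lemma 4.** *(a) If a zigzag over $[y,1]$ begins at $1$, there is a longer one.*

*(b) We always have $M(g(J))\ge M(J)$. If $c$ is interior to $J$, and a zigzag of length $M$ begins at the end of $J$ nearer to $c$, then $M(g(J))\ge M+1$.*

*Proof.* (a) Pull the points back into a full lap of some $g^j$ which has full laps on both sides, and replace $n$ by $n+j$. Moving from $x_0$ away from $x_1$, the iterate must now reach the value $y$. Adjoin the first point where it does.

(b) If $c$ is not interior to $J$, then $g$ is monotone on $J$ and the claim is clear. Otherwise let $a$ be the nearer end and $b$ the farther, so that $g(J)=[g(b),1]$. Replace each $x_i$ with $g^n(x_i)=a$ by a point, between it and a neighbor, where $g^n=c$. This gives a zigzag of the same length over $g(J)$. If the old one began at $a$, the new one begins at $1$, and (a) applies. ∎

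A critically finite challenger limits the zigzags of any leader that it absorbs.

**Lemma 5.** *Suppose that $f$ is critically finite and $hf=gh$ has a solution.*

*(a) $M(J)$ is bounded over all $J\ne I$.*

*(b) For each $\delta>0$, only finitely many points are ends of intervals $J$ with $|J|\ge\delta$ and $M(J)\ge3$.*

*Proof.* Since $h$ is continuous and onto, each closed interval $B$ equals $h(U)$ for a closed interval $U$ with $h(\partial U)=\partial B$.

(a) By Lemma 4(b) we may replace $J$ by its last image different from $I$, so that $|J|\ge\frac12$. Take a zigzag of length $M$ over $J$, let $B$ be its span, and choose $U$ as above.

Since $hf^n(U)=J\ne I$, we have $f^n(U)\ne I$. Take $j$ from Lemma 1(c) for $f$. If $n\ge j$, then $U$ contains no lap of $f^{n-j}$, so $|U|\le2s^{j-n}$. The variation of $f^n$ on $U$ is thus at most $2s^j$. This bound is trivial if $n<j$.

On the other hand, $hf^n$ crosses $J$ at least $M$ times on $U$. By uniform continuity of $h$, each crossing requires $f^n$ to move by at least a fixed $\eta>0$. Hence $M\le2s^j/\eta$.

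(b) Divide $I$ into finitely many closed cells, on each of which $h$ oscillates by less than $\delta$. Include the critical orbit of $f$ among the division points.

Let $a$ be either end of $J$, and $b$ the other. Since $M(J)\ge3$, there are $n$ and $B$ with $g^n(B)=J$ and $g^n(\partial B)=\{b\}$. Choose $U$ as above and put $V=f^n(U)$, so that $h(V)=J$. Each end of $V$ is either a turning value of $f^n$, and hence a division point, or the image of an end of $U$, where $h=b$.

Take $y\in V$ with $h(y)=a$, and a cell which contains $y$ and meets $V$ in more than a point. An end of $V$ interior to this cell would have $h=b$, contradicting the bound on the oscillation. So the cell lies in $V$, and $a$ is the maximum or minimum of $h$ on it. There are only finitely many such values. ∎

### 4.2 The Failure of the Challenge

Suppose that $f$ is critically finite, that a solution exists, and that the points $c_k=g^k(c)$ are all distinct. Put

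$$
D_k=[c_k,1],\qquad \mathcal K=\{k\ge3: M(D_k)\ge3\}.
$$

The set $\mathcal K$ is infinite. To see this, let $[c,\xi_k]$ be the lap of $g^k$ to the right of $c$. Since $\xi_k\to c$, we have $\xi_k<\xi_{k-1}$ for infinitely many $k$, and then $g^{k-1}(\xi_k)=c$. For large such $k$, the points $2c-\xi_k,\ c,\ \xi_k$ form a zigzag of length two over $D_k$ which begins at $1$. Lemma 4(a) lengthens it.

For $k\in\mathcal K$, let $J=g^i(D_k)$, $i\ge0$, be the first image having $c$ in its interior. Its ends are $c_{k+i}$ and $c_{1+i}$. Thus $g(J)=D_{k'}$, where $k'=k+i+1$ if $c_{k+i}$ is the end farther from $c$, and $k'=i+2$ otherwise.

A longest zigzag over $D_k$ exists by Lemma 5(a), and it begins at $c_k$ by Lemma 4(a). Its image over $J$ begins at $c_{k+i}$. Lemma 4(b) therefore gives

$$
M(D_{k'})\ge M(D_k),\quad\text{with strict inequality unless }k'>k. \tag{6}
$$

Also $M(J)\ge3$, and $J$ has the end $c_{k+i}$. By Lemma 5(b), $|J|\to0$ as $k\to\infty$ in $\mathcal K$. Hence $|D_{k'}|\to0$, and so $k'\to\infty$.

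Let $M_\infty$ be the largest value taken by $M(D_k)$ for infinitely many $k\in\mathcal K$. It exists by Lemma 5(a). Since $k'\to\infty$, there is $k_0$ such that $k'\ge3$ and $M(D_{k'})\le M_\infty$ for all $k\ge k_0$ in $\mathcal K$.

Choose $k\ge k_0$ with $M(D_k)=M_\infty$. By Eq. (6), $M(D_{k'})=M_\infty$ and $k'>k$. The same argument applies to $k'$, and can be repeated forever. So no image of $D_k$ is all of $I$, which is a contradiction. This proves the first assertion of part (iii). ∎

### 4.3 Generic Challengers

We now let $s$ vary and keep $g$ fixed. There is $\delta>0$ such that $|g^2(J)|\ge t^2|J|/2$ whenever $|J|<\delta$. Given a solution $h$, choose $\eta$ so that intervals of length at most $\eta$ have images shorter than $\delta$. Since $s\le2$,

$$
|U|\le\eta\,4^{-n}\quad\text{implies}\quad |h(U)|\le\delta\,(2/t^2)^n .
$$

Thus every solution is Hölder continuous, with an exponent depending only on $t$.

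By the Arzelà–Ascoli theorem, the slopes $s$ admitting a solution with Hölder constant at most $C$ form a closed subset of $(\sqrt2,2]$. By Sec. 4.2 this subset misses the dense set of critically finite slopes, so it is nowhere dense. Taking the union over integers $C$ completes the proof of part (iii). ∎

## 5. Accuracy and Complexity

### 5.1 Approximate Models

We prove part (i). If $s=t$, the identity is a solution. If $s>t$, choose a critically finite slope $t'<s$ close to $t$. Sec. 3 gives $h$ with $hf=T_{t'}h$. Then $\|hf-gh\|_\infty\le\|T_{t'}-T_t\|_\infty$, which is as small as we please.

Now let $s<t$. By Lemma 1(b), some $g^k$ has $N>s^k$ full laps inside an interval $J=[\eta,1-\eta]$ with $\eta>0$. If $h$ is onto and $\|hf-gh\|_\infty$ is small enough, then $\|hf^k-g^kh\|_\infty\le\eta$.

Any interval $U$ with $h(U)\supset J$ contains $N$ intervals $U_i$ with disjoint interiors, which $h$ maps onto these laps. They satisfy $h(f^k(U_i))\supset J$. By induction, $I$ contains $N^r$ intervals with disjoint interiors whose images under $hf^{kr}$ contain $J$. Their images under $f^{kr}$ have length bounded below, by uniform continuity of $h$. But the variation of $f^{kr}$ is $s^{kr}=o(N^r)$, a contradiction. ∎

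### 5.2 The Complexity of the Winner

If $s>t$, a solution is monotone on no interval. Were it monotone on $U$, the variation of $g^nh$ on $U$ would be at most $t^n$. The variation of $hf^n$ on $U$ is at least the number of full laps of $f^n$ in $U$. By Lemma 1 this exceeds $t^n$ for some $n$. In particular, no finite Fourier model is exact.

We return to logistic coordinates and ask how many parameters the challenger $q_2=4$ needs. Let $q_1<4$ be mixing and critically finite, and let $h$ be any solution of Eq. (2). Let $E_K$ be the least uniform error in approximating $h$ by a Chebyshev series of degree $K$. With such a model, the force left uncancelled has amplitude $|1-p/q_1|E_K$. Let $\lambda_{\min}$ be the infimum of the Liapunov exponents of the cycles in the leader's core.

**Proposition.** *As $K\to\infty$,*

$$
E_K=K^{-\kappa+o(1)},\qquad \kappa=\frac{\lambda_{\min}}{\ln2}\in(0,1).
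$$

*Proof.* We use the Main Theorem and Corollary A of Rivera-Letelier [10], which give the following for our leader. There is $\delta>0$ such that, for every nondegenerate interval $J$ in the core with $|J|\le\delta$, the longest component of $L_{q_1}^{-n}(J)$ in the core has length $e^{-n\lambda_{\min}+o(n)}$. Moreover $\lambda_{\min}>0$, since all cycles are repelling and the critical orbit lands on one of them.

The preimages of finitely many such $J$ cover the core, and have at most $t^{n+o(n)}$ components. Hence $\lambda_{\min}\le\ln t<\ln2$.

Put $\hat h(\theta)=h(\sin^2(\pi\theta/2))$. This function is even, has period $2$, and satisfies $\hat h(2\theta)=L_{q_1}(\hat h(\theta))$. Let $\omega$ be its modulus of continuity.

For small $\eta$, $\hat h$ maps every interval of length $\eta$ into one of finitely many intervals $J$ as above. It therefore maps every interval of length $2^{-n}\eta$ into a component of some $L_{q_1}^{-n}(J)$. Conversely, fix a small closed $J$. The longest component of its $n$th preimage is $\hat h(U)$ for some interval $U$. Since $\hat h(2^nU)\subset J$, the interval $2^nU$ is shorter than a period, so $|U|<2^{1-n}$. The two bounds give

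$$
\omega(1/K)=K^{-\kappa+o(1)}.
$$

The number $E_K$ is also the error of best trigonometric approximation of $\hat h$. Jackson's theorem and its standard converse [11] state that

$$
E_K\le C\,\omega(1/K),\qquad \omega(1/N)\le\frac CN\sum_{k=0}^{N}E_k .
$$

The first inequality is the required upper bound. In the second take $N=\lceil K^{1+\varepsilon}\rceil$. Since $E_k$ is nonincreasing,

$$
N^{1-\kappa+o(1)}\le K^{1-\kappa+o(1)}+CNE_K .
$$

As $\kappa<1$, the first term on the right is negligible, and $E_K\ge K^{-(1+\varepsilon)\kappa+o(1)}$. Now let $\varepsilon\to0$. ∎

To bring the uncancelled force below a noise level $\sigma_D$, the winner thus needs $K=\sigma_D^{-1/\kappa+o(1)}$ parameters. The exponent is fixed by the least unstable cycles of its opponent.

## 6. Summary

The mechanism by which a longer cycle defeats a shorter one extends to chaotic goals. Up to an arbitrarily small error in Eq. (2), mixing goals are ordered by their parameters, in agreement with the competition principle. A leader below $q=4$ is absorbed exactly by all larger mixing parameters if and only if its critical orbit is finite.

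Several ingredients have earlier sources. Spending surplus entropy to build a factor map is the idea behind Boyle's theorem [5]. Obtaining a rough function as the fixed point of a piecewise affine contraction is familiar from fractal interpolation [12]. The passage from $D_k$ to $D_{k'}$ is modeled on Hofbauer's tower [13], and the accumulation of folds in Sec. 4 is related to that found by Bruin in Fibonacci-like inverse limits [14].

We have not classified the pairs in which both critical orbits are infinite. For these we have shown only that exact absorption is exceptional in the sense of category. We have also held the leader's model fixed and allowed the two initial goal states to be matched, whereas both agents in [1] keep learning. Once the leader is absorbed, stability of entrainment is the same problem as for a single agent. Whether an adaptive agent can discover the absorbing model from its observations remains open.
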